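\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sigmahat}{\widehat{\Sigma}}

\title{The $k^2$ Barrier for Robust Sparse Estimation\\ Holds for All Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
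Efficient algorithms for estimating a $k$-sparse mean in $d$ dimensions from $\eps$-corrupted data use about $k^2\log d/\eps^2$ samples, a factor of $k$ more than is statistically necessary. Li (2017) conjectured that this loss cannot be avoided. We prove the conjecture, with no complexity assumption, for tests based on an arbitrary semidefinite relaxation of polynomial size, when $k$ and the sample size are at most $d^{1/100}$. In the same regime we determine the tradeoff between the size of a relaxation and the number of samples it needs for sparse PCA.

Both results come from a new structure theorem. After a small amount of noise, a bounded positive semidefinite $r\times r$ matrix function of $N$ Gaussian variables has a square root that is essentially a polynomial of degree $\sqrt N\cdot\mathrm{polylog}(r)$. The same theorem shows that semidefinite relaxations which beat a random assignment for Max-3SAT on $d$ variables have size $2^{d^{\Omega(1)}}$. This improves the quasipolynomial bound of Lee, Raghavendra and Steurer.
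\end{abstract}

\section{Introduction}

Sparsity makes it possible to learn from far fewer samples than there are dimensions. If $\mu\in\R^d$ has $k$ nonzero entries, then thresholding the average of $O(k\log d/\eps^2)$ samples from $\normal(\mu,I)$ recovers $\mu$ to error $\eps$. About as many samples suffice when an adversary corrupts an $\eps$-fraction of them, provided running time is of no concern.

Li \cite{Li17}, and independently Du, Balakrishnan and Singh (see \cite{BDLS17}), gave the first efficient algorithms for the corrupted problem. They reach error $\widetilde O(\eps)$ from $\widetilde O(k^2\log d/\eps^2)$ samples. The extra factor of $k$ enters at one step. To rule out harmful outliers, the algorithm has to bound the variance of the data in every sparse direction. It does so by optimizing over the relaxation
\[
\X_k=\Big\{Y\in\R^{d\times d}: Y\succeq0,\ \tr Y=1,\ \textstyle\sum_{i,j}|Y_{ij}|\le k\Big\},
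\]
and the optimum over $\X_k$ is small only once there are about $k^2\log d$ samples. Li conjectured that every efficient algorithm needs $\widetilde\Omega(k^2\log d/\eps^2)$ samples.

An unconditional proof for all algorithms is out of reach of present-day complexity theory. But one can ask about the method in its full generality, where the designer may choose any low-degree statistic of the data and any semidefinite program (SDP) to bound it.

\begin{question}
Can any semidefinite relaxation of tractable size solve robust sparse estimation tasks with fewer than $k^2\log d$ samples?
\end{question}

Lower bounds for particular relaxations, such as the sum-of-squares hierarchy, do not settle this. The known theorem that sum-of-squares is optimal among SDPs \cite{LRS15} concerns worst-case instances, whereas here the data are random.

\subsection{Our Contribution}

We show that the answer is no. We work in the standard model of extended formulations: the feasible region is any projection of a slice of the semidefinite cone, chosen before the data are seen. In the first two theorems, $k$ and the sample size $n$ are at most $d^{1/100}$.

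\paragraph{Robust sparse mean estimation}
A semidefinite test gives a score to each way of explaining the data by a nonzero sparse mean and a set of outliers. It uses an SDP to prove that no explanation scores well. The scores may involve higher moments, and the SDP may have variables for the outliers.

\begin{theorem}[informal, see Theorem \ref{thm:mean}]
A semidefinite test of polynomial size for error $\eta\ll\eps\sqrt k$ needs $\Omega(\eps^2k^2\log d/\eta^4)$ samples. For $\eta=\eps\sqrt{\log1/\eps}$, this is $\widetilde\Omega(k^2\log d/\eps^2)$.
\end{theorem}

The test built on $\X_k$ matches this bound up to a constant factor.

\paragraph{Sparse PCA}
Let $\Sigmahat$ be the empirical covariance of $n$ samples from $\normal(0,I)$. We ask how good a bound a relaxation can prove on $|v^T(\Sigmahat-I)v|$ over $k$-sparse unit vectors $v$. This is the certification form of sparse PCA, and also the problem of certifying the restricted isometry property.

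\begin{theorem}[informal, see Theorem \ref{thm:pca}]
For $1\le s\ll k$ and $n\ge s\log d$, the best bound proved by a semidefinite relaxation of size $d^{\Theta(s)}$ is $\Theta\big(\sqrt{k^2\log d/(sn)}\big)$.
\end{theorem}

So $\X_k$ is optimal, up to constants, among all relaxations of polynomial size. If $d$ is a large polynomial in $k$ and $0<\gamma<1$, then a constant bound from $k^{2-\gamma}$ samples requires size $\exp(\Omega(k^\gamma))$.

\paragraph{Constraint satisfaction}
Our method also applies to worst-case problems. Lee, Raghavendra and Steurer \cite{LRS15} proved that SDPs beating the ratio $7/8$ for Max-3SAT have size $d^{\Omega(\log d/\log\log d)}$. Kothari, Meka and Raghavendra \cite{KMR17} proved a bound of $2^{d^{\Omega(1)}}$ for linear programs, which left open the analogous bound for SDPs.

\begin{theorem}[informal, see Theorem \ref{thm:csp} and Corollary \ref{cor:sat}]
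Semidefinite relaxations on $d$ variables that beat $7/8$ for Max-3SAT, or $1/2$ for Max-3XOR, by a constant have size $2^{d^{\Omega(1)}}$.
\end{theorem}

We point out two limits of these results. They concern relaxations, not arbitrary algorithms. Also, although the exponent $1/100$ is not optimized, our proof does not reach $k$ close to $\sqrt d$. We leave that range open.

\paragraph{Techniques}
By duality, a relaxation of size $r$ assigns to each data set $G$ a certificate $A(G)$, which is a positive semidefinite (PSD) matrix of size about $r$. The map $G\mapsto A(G)$ can be arbitrary. We average it over a little Gaussian noise and take the matrix square root. Our main technical result, Theorem \ref{thm:root}, says that this root has degree about $\sqrt N$, where $N=nd$ is the number of variables.

To prove it we bound high derivatives of the root. These are sums of products of matrices $H_\alpha$, the Hermite coefficients of a normalized matrix-valued density. In the scalar case, the level-one inequality bounds $\sum_iH_i^2$ by a logarithm. For matrices this fails: for $A(g)=(1,g)(1,g)^T$ the sum has norm $N$. We work instead with $\sum_iH_i\otimes H_i$. This is an average of the inner product of two \emph{independent} Gaussian vectors against a PSD weight, so its norm is only about $\sqrt N$. It controls products of any length, at a one-time cost of a factor $r$.

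A monomial of degree about $\sqrt{nd}$ involves a tiny fraction of the $d$ coordinates. So on a random set of $k$ coordinates, the certificate is close to a PSD function built from terms that each see only $O(\log r/\log d)$ coordinates. We then plant a signal that is invisible on so few coordinates. The certificate remains valid on average under the planted distribution, so the bound it proves is at least the planted value.

\subsection{Related Work}

Earlier evidence for Li's conjecture includes the statistical query bound of Diakonikolas, Kane and Stewart \cite{DKS17}, and the reduction of Brennan and Bresler \cite{BB20} from a variant of the planted clique conjecture. The latter applies to all polynomial time algorithms and gives the rate $\eps^2k^2/\eta^4$ up to logarithmic factors. Our bound is incomparable with theirs: it applies to SDPs, but it is unconditional, tight up to constants, and extends to subexponential size. The contamination we use is of the same mean-shift kind as in these works. See \cite{IP26} for recent algorithms.

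For sparse PCA, conditional hardness goes back to Berthet and Rigollet \cite{BR13}. Lower bounds are known for the basic SDP \cite{KNV15} and for sum-of-squares \cite{MW15,HKP17,PR20}. They allow larger $k$ than we do, but concern specific relaxations. The tradeoff in Theorem \ref{thm:pca} agrees with the algorithms and low-degree predictions of \cite{DKWB21}.

The study of general relaxations through factorizations began with Yannakakis \cite{Yan91} and was extended to SDPs in \cite{FMP12,GPT13}. On random instances, Brown-Cohen and Raghavendra \cite{BCR20} proved lower bounds for general linear programs. We are not aware of earlier lower bounds for general SDPs on the statistical problems above.

Our outline, approximating one factor by the square of a polynomial and then applying a random restriction, is that of \cite{LRS15}. They obtain the polynomial by entropy maximization, and its degree grows polynomially with the inverse of the accuracy. In Theorem \ref{thm:root} the degree grows polylogarithmically, which is what permits subexponential bounds. Testing a certificate against a planted distribution is in the spirit of pseudo-calibration \cite{BHK16}. The quantity $\|\sum_iH_i\otimes H_i\|^{1/2}$ is the norm of Pisier's operator Hilbert space \cite{Pis96}, though we need none of that theory.

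\section{Definitions}

For a matrix $M$, we write $\|M\|$ for the spectral norm and $\|M\|_F$ for the Frobenius norm. Logarithms are natural, and $d$ is always larger than a suitable absolute constant. A data set is a matrix $X\in\R^{n\times d}$ whose rows are the samples. For $V\subseteq[d]$, the submatrix $X_V$ consists of the columns in $V$, in increasing order. The letter $G$ denotes a matrix of independent $\normal(0,1)$ entries. All $L^p$ norms are taken under the standard Gaussian measure unless stated otherwise, and $\|F\|_{L^2}^2=\E\|F\|_F^2$ for matrix-valued $F$.

\begin{definition}[Lift]
A convex set $\K$ has a \emph{lift of size $r$} if it is a linear image of the intersection of the $r\times r$ PSD cone with an affine subspace.
\end{definition}

\begin{definition}[Local function]
A function on $\R^{n\times k}$ is \emph{$t$-local} if it is a sum of square-integrable functions, each depending on at most $t$ columns.
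\end{definition}

Every polynomial of degree $t$ is $t$-local.

\begin{definition}[Semidefinite test]\label{def:test}
A \emph{semidefinite test of level $\ell$} consists of a finite set $\Xi$ and
\begin{itemize}
\item $2\ell$-local \emph{scores} $f_\xi:\R^{n\times k}\to\R$ for $\xi\in\Xi$, with $\|\max_\xi|f_\xi|\|_{L^4}\le d^{\ell/100}$;
\item PSD matrices $B_{V,\xi}$ of a common size $r\le d^{\ell/100}$, for $\xi\in\Xi$ and $V\subseteq[d]$ with $|V|=k$.
\end{itemize}
The test \emph{accepts} $X$ if there is an $A\succeq0$ such that
\begin{equation}\label{eq:accept}
-f_\xi(X_V)=\tr(AB_{V,\xi})\qquad\text{for all }V,\xi.
\end{equation}
It is \emph{complete} if it accepts $G\in\R^{n\times d}$ with probability at least $1-d^{-\ell}$.
\end{definition}

Equation \eqref{eq:accept} is a proof that all scores are nonpositive. By Fact \ref{fact:fac} below, every relaxation that proves this gives such a proof. In particular this covers sum-of-squares proofs from axioms that do not depend on the data. Polynomial size corresponds to $\ell=O(1)$.

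\paragraph{Robust sparse mean estimation}
An estimator with error below $\eta/2$ must tell clean samples from $\normal(0,I)$ apart from corrupted samples whose mean has norm $\eta$. We require a test to do this against just one adversary. Let $\mu=\eta\one/\sqrt k\in\R^k$, let $u\in\{0,1\}^n$ have independent entries of mean $\eps$, and put
\begin{equation}\label{eq:adv}
Y=G+(\one-u/\eps)\mu^T\in\R^{n\times k}.
\end{equation}
Thus $Y$ lists the $k$ relevant coordinates of Gaussian samples with mean $\mu$, each of which is moved by $-\mu/\eps$ with probability $\eps$. A test with $\Xi=\{0,1\}^n$ is \emph{sound for error $\eta$} if the true explanation scores well on average, meaning that $\E f_u(Y)\ge1$. The margin $1$ is a normalization, as scores may be scaled by polynomial factors.

\begin{theorem}[Robust sparse mean estimation]\label{thm:mean}
Let $k,n\le d^{1/100}$, let $100\le\ell\le k/2$ be an integer, and let $0<\eps\le1/2$ and $0<\eta\le\eps\sqrt{k/(4\ell)}$. If a semidefinite test of level $\ell$ is complete and sound for error $\eta$, then
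\[
n\ge\frac{\eps^2k^2\log d}{800\,\ell\,\eta^4}.
\]
\end{theorem}

The upper limit on $\eta$ is natural, since coordinatewise medians already achieve error $O(\eps\sqrt k)$.

\paragraph{Sparse PCA}
As in \cite{Li17}, a set $\K$ of matrices defines the dual norm $\|M\|_\K^*=\sup_{Y\in\K}|\langle M,Y\rangle|$. Let $\Sigmahat=G^TG/n$, where $G\in\R^{n\times d}$.

\begin{theorem}[Sparse PCA]\label{thm:pca}
There is an absolute constant $c>0$ with the following property. Let $k,n\le d^{1/100}$, and let $s$ be an integer with $1\le s\le ck$ and $n\ge s\log d$. Suppose $\K$ contains $vv^T$ for every $k$-sparse unit vector $v$, and has a lift of size $d^s$. Then with probability at least $1-1/d$,
\[
\|\Sigmahat-I\|_\K^*\ge c\sqrt{\frac{k^2\log d}{sn}}.
\]
\end{theorem}

Appendix \ref{app:upper} gives the matching upper bounds for these two theorems.

\paragraph{Constraint satisfaction}
Fix a family of Boolean predicates of arity $t$. We identify an instance on $d$ variables with the function $\Phi:\{\pm1\}^d\to[0,1]$ that gives the fraction of satisfied constraints. A \emph{relaxation of size $r$} consists of a set $\K$ with a lift of size $r$, a point $p_x\in\K$ for each assignment, and a vector $w_\Phi$ for each instance, such that $\langle w_\Phi,p_x\rangle=\Phi(x)$. It is an \emph{$(a,b)$-approximation} if $\max\Phi\le b$ implies $\sup_{p\in\K}\langle w_\Phi,p\rangle\le a$.

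A \emph{pseudo-expectation of degree $2\ell$} is a linear functional $\widetilde\E$ on the functions of degree at most $2\ell$ on the cube, with $\widetilde\E1=1$ and $\widetilde\E p^2\ge0$ whenever $\deg p\le\ell$.

\begin{theorem}[Constraint satisfaction]\label{thm:csp}
Fix $t$, $\gamma>0$ and $0\le b\le a\le1$. Let $d$ be large enough in terms of $t$ and $\gamma$, and let $t\le\ell\le k\le d^{1/100}$. Suppose an instance $\Phi$ on $k$ variables has $\max\Phi\le b$, while $\widetilde\E\Phi\ge a+\gamma$ for some pseudo-expectation of degree $2\ell$. Then every $(a,b)$-approximation on $d$ variables has size greater than $d^{\ell/100}-1$.
\end{theorem}

Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08} proved that for every $\gamma>0$ and all large $k$, some Max-3XOR instance on $k$ variables has $\max\Phi\le1/2+\gamma$ and a pseudo-expectation of degree $\Omega_\gamma(k)$ with $\widetilde\E\Phi=1$. The same holds for Max-3SAT with $7/8$ in place of $1/2$. Taking $k=\lfloor d^{1/100}\rfloor$ gives:

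\begin{corollary}\label{cor:sat}
For every small $\gamma>0$, a $(1-\gamma,\frac12+\gamma)$-approximation for Max-3XOR, or a $(1-\gamma,\frac78+\gamma)$-approximation for Max-3SAT, on $d$ variables has size $2^{\Omega_\gamma(d^{1/100})}$.
\end{corollary}

\section{Preliminaries}

\subsection{Factorizations}

The following fact is SDP duality, applied in the smallest face of the PSD cone that contains the feasible region.

\begin{fact}[\cite{FMP12,GPT13}]\label{fact:fac}
Suppose $\K$ has a lift of size $r$. There are PSD matrices $B_p$ of size $r+1$, for $p\in\K$, with the following property. Whenever $\langle w,p\rangle\le\tau$ holds on $\K$, there is an $A\succeq0$ such that $\tau-\langle w,p\rangle=\tr(AB_p)$ for all $p\in\K$.
\end{fact}

We also need to rescale factorizations (compare \cite{BDP15}).

\begin{lemma}\label{lem:scale}
Let $B_1,\dots,B_m$ and $(A_x)_x$ be PSD matrices of size $r$. Without changing the numbers $\tr(A_xB_i)$ or increasing the size, we may assume that $\tr B_i\le r$ for all $i$, and that $\tr A_x=\sum_i\pi_i\tr(A_xB_i)$ for all $x$. Here $\pi$ is a probability vector that depends only on the $B_i$.
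\end{lemma}

\begin{proof}
If all $B_i$ vanish, take $A_x=0$. Otherwise compress all matrices to the sum of the ranges of the $B_i$. Choose $\pi$ to maximize the determinant of $B=\sum_i\pi_iB_i$. Differentiating $\log\det$ in the direction $B_i-B$ shows that $\tr(B^{-1}B_i)\le r$. Replace $B_i$ by $B^{-1/2}B_iB^{-1/2}$ and $A_x$ by $B^{1/2}A_xB^{1/2}$. Now $\sum_i\pi_iB_i=I$.
\end{proof}

\subsection{Gaussian analysis}

The facts in this subsection are standard; see \cite{OD14}. For $0<\sigma<1$ and $\rho=\sqrt{1-\sigma^2}$, the noise operator is $T_\sigma F(g)=\E_yF(\rho g+\sigma y)$, where $y$ is standard Gaussian in $\R^N$. Let $\varphi$ be the density of $y$. For $\alpha\in[N]^j$, put $\partial_\alpha=\partial_{\alpha_1}\cdots\partial_{\alpha_j}$ and $h_\alpha=(-1)^j\partial_\alpha\varphi/\varphi$. This is a Hermite polynomial of degree $j$. For bounded measurable $F$, the function $T_\sigma F$ is smooth, and
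\begin{equation}\label{eq:deriv}
\partial_\alpha T_\sigma F(g)=(\rho/\sigma)^j\,\E_y\big[h_\alpha(y)F(\rho g+\sigma y)\big].
\end{equation}
For $\alpha,\beta\in[N]^j$, the inner product $\E[h_\alpha h_\beta]$ is the number of permutations of $[j]$ that carry $\alpha$ to $\beta$. If $F$ is smooth with bounded derivatives and $F^{=m}$ is its Hermite component of degree $m$, then
\begin{equation}\label{eq:sobolev}
\sum_{\alpha\in[N]^j}\|\partial_\alpha F\|_{L^2}^2=\sum_mm(m-1)\cdots(m-j+1)\,\|F^{=m}\|_{L^2}^2.
\end{equation}

\begin{fact}[Hypercontractivity]\label{fact:hyper}
A polynomial $K$ of degree $m$ satisfies $\|K\|_{L^p}\le(p-1)^{m/2}\|K\|_{L^2}$ for $p\ge2$.
\end{fact}

\begin{fact}[Local projection]\label{fact:proj}
The orthogonal projection onto $t$-local functions on $\R^{n\times k}$ keeps the Hermite terms that involve at most $t$ columns. It is a sum, with signs $\pm1$, of at most $(3k)^t$ conditional expectations, each given at most $t$ columns.
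\end{fact}

Indeed, the terms that involve exactly the columns $U$ add up to $\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\E[F\mid G_{U'}]$.

\section{Square roots of smoothed semidefinite functions}

In this section we prove the structure theorem behind all of our lower bounds.

\begin{theorem}\label{thm:root}
Let $q\ge1$ be an integer, let $r\le e^q$, and let $A:\R^N\to\R^{r\times r}$ be measurable with $0\preceq A\preceq I$. Define
\[
L=(T_\sigma A+e^{-q}I)^{1/2},\qquad D=128\,q^4\sqrt N/\sigma^2.
\]
Then $\sum_{m>D}\|L^{=m}\|_{L^2}^2\le e^{-q}$.
\end{theorem}

\subsection{Hermite coefficients of a matrix density}

\begin{lemma}\label{lem:two}
Let $M:\R^N\to\R^{r\times r}$ satisfy $0\preceq M\preceq e^qI$ and $\E M\preceq I$, and put $H_\alpha=\E[h_\alpha M]$. Then for every $j\ge1$,
\[
\Big\|\sum_{\alpha\in[N]^j}H_\alpha\otimes H_\alpha\Big\|\le(8qj\sqrt N)^j.
\]
\end{lemma}

\begin{proof}
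Let $y,y'$ be independent standard Gaussian vectors, and let $K=\sum_\alpha h_\alpha(y)h_\alpha(y')$. Then
\[
\sum_\alpha H_\alpha\otimes H_\alpha=\E\big[K\cdot M(y)\otimes M(y')\big].
\]
For each $\alpha$, the nonnegative numbers $\E[h_\alpha h_\beta]$ sum to $j!$ over $\beta$. Hence
\[
\E K^2=\sum_{\alpha,\beta}\big(\E[h_\alpha h_\beta]\big)^2\le(j!)^2N^j.
\]
Since $K$ has degree $2j$, Fact \ref{fact:hyper} shows that $\kappa=\|K\|_{L^{2q+1}}$ is at most $(2qj\sqrt N)^j$.

Split the expectation according to whether $|K|\le e\kappa$. The matrix $M(y)\otimes M(y')$ is PSD and has mean at most $I$. So the part with $|K|\le e\kappa$ lies between $-e\kappa I$ and $e\kappa I$. The other part has norm at most
\[
e^{2q}\,\E\big[|K|\one_{|K|>e\kappa}\big]\le e^{2q}\frac{\kappa^{2q+1}}{(e\kappa)^{2q}}=\kappa.
\]
The total is at most $4\kappa\le(8qj\sqrt N)^j$.
\end{proof}

\begin{corollary}\label{cor:chain}
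In the setting of Lemma \ref{lem:two}, let $j_1,\dots,j_m\ge1$ have sum $j$. Then
\[
\sum_{\alpha^1\in[N]^{j_1}}\cdots\sum_{\alpha^m\in[N]^{j_m}}\|H_{\alpha^1}\cdots H_{\alpha^m}\|_F^2\le r\,(8qj\sqrt N)^j.
\]
\end{corollary}

\begin{proof}
Let $\Psi_i(W)=\sum_{\alpha\in[N]^i}H_\alpha WH_\alpha$. The $H_\alpha$ are symmetric. So, as an operator on matrices with the Frobenius inner product, $\Psi_i$ is represented by $\sum_\alpha H_\alpha\otimes H_\alpha$. The left side equals $\langle I,\Psi_{j_1}\circ\cdots\circ\Psi_{j_m}(I)\rangle$, which is at most $\|I\|_F^2\prod_i\|\Psi_{j_i}\|$. Now apply Lemma \ref{lem:two} and $\|I\|_F^2=r$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:root}}

Let $P=T_\sigma A+e^{-q}I$, and let $R_s=(P+sI)^{-1}$ for $s>0$. We first bound the derivatives of $R_s$ at a fixed point $g$. Write $R=R_s(g)$, and define
\[
M(y)=(1+s)\,R^{1/2}A(\rho g+\sigma y)R^{1/2}.
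\]
Then $M\succeq0$ and $\|M\|\le(1+s)/(e^{-q}+s)\le e^q$. The eigenvalues of $\E M$ are $(1+s)a/(a+e^{-q}+s)\le1$, where $a\in[0,1]$ ranges over the eigenvalues of $T_\sigma A(g)$. So $M$ satisfies the hypotheses of Lemma \ref{lem:two}. By \eqref{eq:deriv}, for $\alpha\in[N]^i$ with $i\ge1$,
\begin{equation}\label{eq:H}
R^{1/2}\,\partial_\alpha P(g)\,R^{1/2}=\frac{(\rho/\sigma)^i}{1+s}H_\alpha.
\end{equation}

Let $\alpha\in[N]^j$ with $j\ge1$. Repeated use of $\partial_iR_s=-R_s(\partial_iP)R_s$ gives
\[
\partial_\alpha R_s(g)=\sum_{(J_1,\dots,J_m)}(-1)^mR\,(\partial_{\alpha_{J_1}}P)\,R\cdots R\,(\partial_{\alpha_{J_m}}P)\,R.
\]
The sum runs over the ordered partitions of $[j]$ into nonempty sets, of which there are at most $j^j$. By \eqref{eq:H}, each term equals
\[
\pm\frac{(\rho/\sigma)^j}{(1+s)^m}\,R^{1/2}H_{\alpha_{J_1}}\cdots H_{\alpha_{J_m}}R^{1/2}.
\]
For a fixed partition, the subtuples $\alpha_{J_1},\dots,\alpha_{J_m}$ vary independently as $\alpha$ ranges over $[N]^j$. Corollary \ref{cor:chain}, the bound $\|R\|\le1/s$ and the triangle inequality therefore give
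\begin{equation}\label{eq:res}
\Big(\sum_{\alpha\in[N]^j}\|\partial_\alpha R_s(g)\|_F^2\Big)^{1/2}\le\frac{j^j\sigma^{-j}}{s(1+s)}\sqrt r\,(8qj\sqrt N)^{j/2}.
\end{equation}

We pass to the square root using the identity
\[
L=\frac1\pi\int_0^\infty(I-sR_s)\,s^{-1/2}\,ds.
\]
The bound \eqref{eq:res} is uniform in $g$, and $\frac1\pi\int_0^\infty s^{-1/2}(1+s)^{-1}ds=1$. So we may differentiate under the integral, and at every point
\[
\sum_{\alpha\in[N]^j}\|\partial_\alpha L(g)\|_F^2\le r\big(8qj^3\sqrt N/\sigma^2\big)^j.
\]
For $j=q$ the right side is $r(D/16)^q$. Since $D\ge2q$, every $m>D$ satisfies $m(m-1)\cdots(m-q+1)\ge(D/2)^q$. By \eqref{eq:sobolev},
\[
\sum_{m>D}\|L^{=m}\|_{L^2}^2\le r\,8^{-q}\le e^{-q}.
\]
This proves the theorem. \qed

\subsection{Restricting to $k$ columns}

\begin{theorem}\label{thm:restrict}
Let $k,n,1/\sigma\le d^{1/100}$, let $1\le\ell\le k$ be an integer, and let $r\le d^{\ell/100}$. Let $A:\R^{n\times d}\to\R^{r\times r}$ be measurable with $0\preceq A\preceq I$. Then there are a set $V\subseteq[d]$ of size $k$ and a bounded symmetric matrix function $Q(G)$ with the following properties.
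\begin{enumerate}
\item For each value of the columns outside $V$, the function $Q$ is $\ell$-local in $G_V$.
\item The function $S(z)=\E[Q(G)^2\mid G_V=z]$ is PSD and $2\ell$-local.
\item The function $A_V(z)=\E[T_\sigma A(G)\mid G_V=z]$ satisfies $\|A_V-S\|_{L^2}\le d^{-\ell/6}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:root} with $N=nd$ and $q=\lceil\ell\log d\rceil$. The assumptions give $D=O(d^{0.565}\log^4d)$, and so $kD/d\le d^{-0.42}$. Also $\|L\|\le\sqrt2$ everywhere, so $\|L\|_{L^2}^2\le2r$.

For a set $V$, let $L_V$ be the sum of the Hermite terms of $L$ that involve at most $\ell$ columns of $V$. A term of degree at most $D$ involves at most $D$ columns. A uniformly random $V$ of size $k$ contains more than $\ell$ of them with probability at most $(kD/d)^{\ell+1}$. By orthogonality,
\[
\E_V\|L-L_V\|_{L^2}^2\le e^{-q}+2r\,d^{-0.42(\ell+1)}\le d^{-0.4\ell}.
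\]
Fix $V$ with $\|L-L_V\|_{L^2}\le d^{-0.2\ell}$, and let $Q=L_V$. Property 1 holds by construction. Property 2 follows by expanding the square and integrating out the columns outside $V$.

Fact \ref{fact:proj}, applied with the columns outside $V$ held fixed, gives $\|Q\|\le\sqrt2(3k)^\ell$ everywhere. Moreover
\[
T_\sigma A-Q^2=L(L-Q)+(L-Q)Q-e^{-q}I.
\]
Hence $\|T_\sigma A-Q^2\|_{L^2}\le3(3k)^\ell d^{-0.2\ell}+\sqrt r\,d^{-\ell}\le d^{-\ell/6}$. Conditional expectation does not increase this norm, which proves property 3.
\end{proof}

\section{A lower bound for robust sparse mean estimation}

In this section and the next, $T$ denotes $T_\sigma$ with $\sigma=\rho=1/\sqrt2$.

\subsection{Signals that are hidden from few columns}

Call a random matrix $Z\in\R^{n\times k}$ with a density \emph{$\ell$-hidden} if, for every set $U$ of at most $2\ell$ columns, the likelihood ratio of $Z_U$ with respect to $G_U$ has $L^2$ norm at most $d^{\ell/100}$. The whole matrix $Z$ may be very far from Gaussian.

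\begin{theorem}\label{thm:hidden}
Let $k,n\le d^{1/100}$ and $100\le\ell\le k/2$, and consider a complete semidefinite test of level $\ell$. If $(\xi,Z)$ is any random pair in which $Z$ is $\ell$-hidden, then $\E[Tf_\xi(Z)]\le1/d$.
\end{theorem}

Only the marginal law of $Z$ is required to be hidden. Its law given $\xi$ need not be.

\begin{proof}
We first normalize the certificates. For each accepted $X$, let $A(X)$ be the PSD solution of \eqref{eq:accept} with least Frobenius norm. This choice is measurable. Let $F=\max_\xi|f_\xi|$. By Lemma \ref{lem:scale}, we may assume that $\tr B_{V,\xi}\le r$, and that
\[
\tr A(X)\le\overline F(X):=\sum_{V,\xi}\pi_{V,\xi}F(X_V)
\]
for a probability vector $\pi$. Note that $\|\overline F\|_{L^4}\le\|F\|_{L^4}\le d^{0.01\ell}$. Let $\G$ be the set of accepted $X$ with $\overline F(X)\le d^{0.08\ell}$. Completeness and Markov's inequality give $\Pr[G\notin\G]\le2d^{-0.28\ell}$.

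Set $A=0$ outside $\G$, divide $A$ by $d^{0.08\ell}$, and multiply each $B_{V,\xi}$ by the same number. Now $0\preceq A\preceq I$ and $\tr B_{V,\xi}\le d^{0.09\ell}$, and for all $X$,
\begin{equation}\label{eq:slack}
\tr(A(X)B_{V,\xi})=-\one_\G(X)f_\xi(X_V).
\end{equation}

Take $V$ and $S$ from Theorem \ref{thm:restrict}, and define
\[
e_\xi(z)=Tf_\xi(z)+\tr(S(z)B_{V,\xi}).
\]
This function is $2\ell$-local. Since $S$ and $B_{V,\xi}$ are PSD, $Tf_\xi\le e_\xi$. It therefore suffices to bound $\E\,e_\xi(Z)$.

We show next that $e_\xi$ is small under the Gaussian measure, uniformly in $\xi$. Regard $f_\xi$ and $F$ as functions of $X$ through $X_V$. Applying $T$ to \eqref{eq:slack} and conditioning on $G_V=z$ gives
\[
e_\xi(z)=\E\big[T(\one_{\G^c}f_\xi)(G)\mid G_V=z\big]+\tr\big((S(z)-A_V(z))B_{V,\xi}\big).
\]
So for every $\xi$ we have $|e_\xi|\le E$, where
\[
E(z)=\E\big[T(\one_{\G^c}F)(G)\mid G_V=z\big]+d^{0.09\ell}\,\|S(z)-A_V(z)\|_F.
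\]
Both $T$ and conditional expectation are contractions on $L^2$. By H\"older's inequality,
\[
\|E\|_{L^2}\le\Pr[G\notin\G]^{1/4}\|F\|_{L^4}+d^{0.09\ell-\ell/6}\le3d^{-0.06\ell}.
\]

Finally we move from the Gaussian measure to the law of $Z$. As $e_\xi$ is $2\ell$-local, Fact \ref{fact:proj} writes it as a signed sum of at most $(3k)^{2\ell}\le d^{0.03\ell}$ of its Gaussian conditional expectations. Each is given a set $U$ of at most $2\ell$ columns. Each is bounded in absolute value by $E_U(z_U)$, the corresponding conditional expectation of $E$, which does not depend on $\xi$. By Cauchy--Schwarz and the hypothesis on $Z$, we have $\E[E_U(Z_U)]\le d^{0.01\ell}\|E\|_{L^2}$. Altogether,
\[
\E|e_\xi(Z)|\le d^{0.03\ell}\cdot d^{0.01\ell}\cdot3d^{-0.06\ell}=3d^{-0.02\ell}\le1/d.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:mean}}

Suppose $n<\eps^2k^2\log d/(800\ell\eta^4)$. With $u$ and $\mu$ as in \eqref{eq:adv}, let
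\[
Z=G+\sqrt2\,(\one-u/\eps)\mu^T.
\]
If $G'$ is an independent Gaussian matrix, then $(u,(Z+G')/\sqrt2)$ has the law of $(u,Y)$. So soundness says that $\E[Tf_u(Z)]\ge1$. This contradicts Theorem \ref{thm:hidden} once we check that $Z$ is $\ell$-hidden.

For a standard Gaussian shifted by an independent random vector $m$, the likelihood ratio has second moment $\E e^{\langle m,m'\rangle}$, where $m'$ is an independent copy of $m$. For $Z_U$ with $|U|\le2\ell$, this equals $(\E e^{\lambda W})^n$, where
\[
W=(u_1-\eps)(u_1'-\eps),\qquad\lambda=\frac{2|U|\eta^2}{k\eps^2}\le\frac{4\ell\eta^2}{k\eps^2}\le1.
\]
We have $|W|\le1$, $\E W=0$ and $\E W^2\le\eps^2$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the second moment is at most
\[
\exp(n\lambda^2\eps^2)\le\exp\Big(\frac{16n\ell^2\eta^4}{k^2\eps^2}\Big)\le d^{\ell/50}.
\]
Thus $Z$ is $\ell$-hidden. \qed

\section{A lower bound for sparse PCA}

In this section we prove Theorem \ref{thm:pca}. Here $C$ denotes absolute constants that do not depend on $c$. Put
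\[
\ell=300s,\qquad\zeta=\sqrt{s\log d/n}\le1,\qquad a=ck\zeta/s.
\]
Then $a$ is the bound claimed in the theorem, and $\zeta\le a$ because $s\le ck$. For small $c$ we also have $\ell\le k/2$. Suppose for contradiction that $\|\Sigmahat-I\|_\K^*\le a$ with probability at least $1/d$.

\subsection{From a dual norm to a complete test}

Let $\K'=\K\cap\{Y\succeq0:\tr Y=1\}$. This set has a lift of size $d^s+d$, and still contains $vv^T$ for all $k$-sparse unit vectors $v$. The function
\[
h(X)=\sup_{Y\in\K'}\langle X^TX/n,Y\rangle^{1/2}=\sup_{Y\in\K'}\|XY^{1/2}\|_F/\sqrt n
\]
is $n^{-1/2}$-Lipschitz. By assumption, $h(G)\le\sqrt{1+a}$ with probability at least $1/d$. Gaussian concentration bounds each tail of $h(G)-\E h(G)$ beyond $x/\sqrt n$ by $e^{-x^2/2}$. Using both tails, we find that with probability at least $1-d^{-\ell}$,
\[
h(G)\le\sqrt{1+a}+3\sqrt{\ell\log d/n}.
\]
Write the square of the right side as $1+\tau$. Since $\zeta\le\min(1,a)$, we have $\tau\le Ca$.

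Let $v=\one/\sqrt k\in\R^k$, and consider the single score
\[
f(z)=\|zv\|_2^2/n-1-\tau.
\]
It is $2$-local and $\|f\|_{L^4}\le d$. Apply Fact \ref{fact:fac} to $\K'$, the points $\one_V\one_V^T/k$, and the inequality $\langle X^TX/n,Y\rangle\le1+\tau$. We obtain matrices of size $d^s+d+1\le d^{\ell/100}$ for which \eqref{eq:accept} is solvable whenever $h(X)^2\le1+\tau$. This is a complete semidefinite test of level $\ell$.

\subsection{Proof of Theorem \ref{thm:pca}}

Let $Z$ have independent rows drawn from $\normal(0,I+\lambda vv^T)$, where $\lambda=k\zeta/(4\ell)$. On a set of at most $2\ell$ columns, the covariance is the identity plus a rank-one matrix of norm $x\le\zeta/2\le1/2$. The likelihood ratio then has second moment
\[
(1-x^2)^{-n/2}\le e^{nx^2}\le d^s.
\]
So $Z$ is $\ell$-hidden. Also $\E[Tf(Z)]=\lambda/2-\tau$. Theorem \ref{thm:hidden} and $1/d\le\zeta\le a$ now give
\[
\frac{k\zeta}{2400s}=\frac\lambda2\le\tau+\frac1d\le Ca=Cc\,\frac{k\zeta}s.
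\]
This is false if $c$ is small enough. \qed

\section{A lower bound for constraint satisfaction}

In this section we prove Theorem \ref{thm:csp}. The two factors now exchange roles: we smooth the one indexed by assignments.

Suppose some $(a,b)$-approximation has size at most $d^{\ell/100}-1$. Let $f=a-\Phi$, which takes values in $[0,1]$. For each $V\subseteq[d]$ of size $k$, the function $x\mapsto\Phi(x_V)$ is an instance on $d$ variables with optimum at most $b$. Fact \ref{fact:fac} and Lemma \ref{lem:scale} therefore give PSD matrices of size $r\le d^{\ell/100}$ such that
\[
f(x_V)=\tr(A(x)B_V),\qquad\tr A(x)\le1,\qquad\tr B_V\le r
\]
for all $x\in\{\pm1\}^d$ and all $V$.

We may assume $\gamma\le1$. Apply Theorem \ref{thm:restrict} to $G\mapsto A(\sgn\,G)$, with $n=1$ and $\sigma=\gamma/(t2^{t+1})$. This gives $V$, $Q$ and $S$. For $y\in\{\pm1\}^k$ and a standard Gaussian $z\in\R^k$, define
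\[
g(y)=\E[\tr(A_V(z)B_V)\mid\sgn\,z=y],\qquad p(y)=\E[\tr(S(z)B_V)\mid\sgn\,z=y].
\]
We show that $\widetilde\E g$ is negative, that $\widetilde\E p$ is nonnegative, and that the two are close. We use throughout that $|\widetilde\E y^U|\le1$ for every monomial $y^U$ of degree at most $2\ell$. This follows by splitting $U$ into halves $U_1,U_2$ and expanding $\widetilde\E(y^{U_1}\pm y^{U_2})^2\ge0$.

First, $\tr(A_V(z)B_V)=T_\sigma(f\circ\sgn)(z)$. Given $y$, the noise flips the signs independently, each with probability $\arcsin(\sigma)/\pi\le\sigma/2$. So $g$ is obtained from $f$ by multiplying the Fourier coefficient of each $y^U$ by $\kappa^{|U|}$, for some $\kappa\in[1-\sigma,1]$. The function $\Phi$ has degree at most $t$, and its Fourier coefficients have absolute sum at most $2^t$. Hence
\[
\widetilde\E g\le\widetilde\E f+2^tt\sigma\le-\gamma/2.
\]

Second, $p(y)$ is the average of $\|Q(G)B_V^{1/2}\|_F^2$ over the coordinates outside $V$ and over the magnitudes of those in $V$. With these fixed, each entry of $Q$ is a polynomial of degree at most $\ell$ in $y$. So $p$ is an average of sums of squares of such polynomials, and $\widetilde\E p\ge0$.

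Third, $g-p$ has degree at most $2\ell$, so it has at most $(k+1)^{2\ell}$ nonzero Fourier coefficients. By Theorem \ref{thm:restrict}, its $L^2$ norm under the uniform measure on the cube is at most $rd^{-\ell/6}$. By Cauchy--Schwarz,
\[
|\widetilde\E(g-p)|\le(k+1)^\ell\,r\,d^{-\ell/6}\le d^{-\ell/10}<\gamma/2
\]
for large $d$. The three statements contradict each other. \qed

\appendix

\section{Matching upper bounds}\label{app:upper}

These bounds are known in substance \cite{Li17,DKWB21}. We include them to show that they fit our definitions. Both use Bernstein's inequality: for fixed unit vectors $x,y$ and $1\le\lambda\le n$, we have $|x^T(\Sigmahat-I)y|\le C\sqrt{\lambda/n}$ with probability at least $1-2e^{-\lambda}$.

\paragraph{Robust sparse mean estimation}
Let $\ell$ be a large constant, let $v=\one/\sqrt k$ and $\theta=\eta^2/(4\eps)$, and use the same score for every $u$:
\[
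f_u(z)=\frac{\|zv\|_2^2/n-1}{\theta}-1.
\]
Under \eqref{eq:adv} we have $\E\|Yv\|_2^2/n=1+\eta^2(1-\eps)/\eps\ge1+2\theta$, so the test is sound. On clean data, with probability at least $1-d^{-\ell}$,
\[
\|\Sigmahat-I\|^*_{\X_k}\le k\max_{i,j}|(\Sigmahat-I)_{ij}|=O\big(k\sqrt{\log d/n}\big).
\]
The set $\X_k$ has a lift of size $O(d^2)$. So Fact \ref{fact:fac} gives a complete test once $n\ge C\eps^2k^2\log d/\eta^4$.

\paragraph{Sparse PCA}
Let $\mathcal A$ be the union, over all sets of $s$ coordinates, of a $1/2$-net of the unit sphere on those coordinates. We may take $|\mathcal A|\le(5d)^s$, and every $s$-sparse unit vector lies in $2\,\mathrm{conv}\,\mathcal A$. Split a $k$-sparse unit vector $v$ into $m=\lceil k/s\rceil$ disjoint $s$-sparse pieces $v_i$. Since $\sum_{i,j}\|v_i\|_2\|v_j\|_2\le m$, the matrix $vv^T$ lies in
\[
\K=4m\cdot\mathrm{conv}\{\pm xy^T:x,y\in\mathcal A\}.
\]
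This polytope has $d^{O(s)}$ vertices, and hence a lift of that size. For $n\ge Cs\log d$, a union bound shows that with high probability
\[
\|\Sigmahat-I\|^*_\K=O\big(m\sqrt{s\log d/n}\big)=O\big(\sqrt{k^2\log d/(sn)}\big).
\]

\end{document}
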